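# Schrödinger operators for linear programming: a sharp square-root threshold for the spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gribling, Apers, Nieuwboer and Walter associate with a self-concordant barrier $f$ in dimension $n$ the operator $-\frac12L+\gamma^2f$, where $L$ is the Laplace–Beltrami operator of the Hessian metric. They prove a spectral gap of $\gamma/2$ for $\gamma\gtrsim(n\log n)^5$ and ask whether the dependence on $n$ can be reduced or removed. We show that for the logarithmic barriers of polytopes the worst-case threshold is $\Theta(\sqrt n)$. For $1\le\gamma\le c_0\sqrt n$, the gap drops to at most $e^{-c_0\sqrt n}$ on a central path of the standard simplex. For $\gamma\ge C\sqrt n$, it is at least $\gamma/2$ for every polytope and every objective, whatever the number $m$ of constraints. It follows that their annealing method, run with this barrier, needs only $O(n^{1/4}\sqrt m\log(m/\varepsilon))$ stages. For $m=O(n)$ this is optimal in the worst case among schedules that keep $\gamma\ge1$ fixed and avoid such tiny gaps.

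## 1 Introduction

Consider minimizing $c^Tx$ over a nonempty bounded polytope $M=\{x\in\mathbb R^n: a_i^Tx>b_i,\ i=1,\dots,m\}$. A classical interior point method tracks the minimizer $x_\eta$ of
$$f_\eta(x)=\eta\,c^Tx-\sum_{i=1}^m\log(a_i^Tx-b_i)$$
as $\eta\ge0$ grows. The quantum method of Gribling, Apers, Nieuwboer and Walter [GANW25] tracks the ground state $\psi_\eta$ of
$$\mathcal H(\eta)=-\tfrac12L+\gamma^2f_\eta ,$$
where $L$ is the Laplace–Beltrami operator of the metric $D^2f_\eta$. This metric does not depend on $\eta$.

The semiclassical parameter $\gamma$ governs a trade-off. A large $\gamma$ guarantees a spectral gap, but it makes the ground states narrow, so that more stages are needed to traverse the path. For all self-concordant potentials, [GANW25, Theorem 4.1] gives
$$\operatorname{gap}(\mathcal H)\ge\gamma/2\qquad\text{whenever }\gamma\gtrsim(n\log n)^5. \tag{1.1}$$
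The first open question of that paper is whether the dimension dependence can be improved or eliminated. We show that it cannot be eliminated, and we determine it up to a constant factor for the barriers above.

Sections 1.1 and 1.2 describe the results and their proofs. Open questions and earlier work follow in Sections 1.3 and 1.4.

### 1.1 Technical overview: Spectral gap bounds

**The simplex.** The obstruction appears in a very simple linear program.

**Theorem 1.1** (Closing of the gap, informal). *Minimize $\sum_ix_i$ over the standard simplex. If $1\le\gamma\ll\sqrt n$, then $\operatorname{gap}(\mathcal H(\eta))\le e^{-\Omega(\sqrt n)}$ for some $\eta=\Theta(n)$.*

The logarithms of the slacks embed the simplex isometrically as a hypersurface in $\mathbb R^{n+1}$. Comparing $\mathcal H$ with a product of one-dimensional operators produces an effective potential containing $-h^2/8$, where $h$ is the mean curvature. Near the middle of the facet $\sum_i x_i=1$ this term has order $-n$, and it fades away from that facet. For $\gamma\ll\sqrt n$ it creates a second well, although $f_\eta$ is strictly convex. The ground state must move from one well to the other as $\eta$ grows.

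**General polytopes.** No polytope has a larger threshold.

**Theorem 1.2** (Opening of the gap, informal). *For the logarithmic barrier of any bounded polytope, any objective and any $\eta$, if $\gamma\gg\sqrt n$ then $\operatorname{gap}(\mathcal H(\eta))\ge(1-o(1))\gamma$.*

At $\gamma\asymp\sqrt n$, the Gaussian of the harmonic approximation has radius about $n^{1/4}$ in the local norm. It therefore lies far outside the Dikin ellipsoid used in [GANW25]. We localize instead to a small $\ell_4$-ball in the logarithmic slacks.

An explicit ansatz, which includes a multiple of the volumetric barrier, confines the low-energy states to this ball. We correct the ansatz by solving a viscous Hamilton–Jacobi equation with dimension-free estimates. A localized Bochner inequality then shows that the gap is either much smaller than $\gamma$ or at least almost $\gamma$. Continuity in $\gamma$ excludes the first case.

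### 1.2 Technical overview: Quantum interior point method

For fixed $\gamma$, call $\eta_0,\dots,\eta_T\ge0$ a *schedule* if consecutive ground states have overlap at least $1/2$. The annealing algorithm of [GANW25] rotates around these states, and the simulation time of each rotation scales with the inverse gap. For the logarithmic barrier, their analysis gives $T=O((n\log n)^{5/2}\sqrt m\log(m/\varepsilon))$.

**Theorem 1.3** (Number of stages, informal). *For a suitable $\gamma=\Theta(\sqrt n)$, every linear program over a bounded polytope has a schedule from $1$ to $m/\varepsilon$ with $T=O(n^{1/4}\sqrt m\log(m/\varepsilon))$ and all gaps at least $\gamma/2$. There are programs with $m=O(n)$ on which, for each fixed $\gamma\ge1$ and small $\varepsilon$, every schedule between these endpoints has $T=\Omega(n^{3/4}\log(n/\varepsilon))$ or meets a gap $e^{-\Omega(\sqrt n)}$.*

Thus no fixed $\gamma\ge1$ recovers the classical count $O(\sqrt m\log(m/\varepsilon))$ with usable gaps on all instances. The lower bound concerns this family of Hamiltonians only. The upper bound counts stages and leaves the implementation assumptions of [GANW25, Section 5] in place.

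### 1.3 Open questions

Can a schedule that varies $\gamma$ along the path avoid the factor $n^{1/4}$ on every polytope? What is the threshold for the log-determinant barrier of semidefinite programming? Our proof uses a flat ambient space and does not cover that case.

### 1.4 Related work

**Barrier Hamiltonians.** To our knowledge, (1.1) is the best published bound even for logarithmic barriers, and no dimension-dependent obstruction has been published. Herman et al. [HWO+26] address the complementary problem of simulating such operators, including the logarithmic metric on a truncated orthant.

**High-dimensional wells.** Dimension-uniform WKB constructions and maximum principles for the logarithm of a ground state go back to Sjöstrand [Sjö92, Sjö93], who works in flat space. The continuity method for Hessian bounds appears in [SWYY85]. Maximizing jointly over a point and a direction is a standard device for degenerate equations (cf. [Kry80]). Section 4 uses these ideas together with the Bakry–Émery calculus [BGL14]. Dimension-free perturbation bounds [Gro24], applied to quantum optimization in [HOA+25], require control of exponential moments of the perturbation. We can only bound the error of our explicit ansatz by $O(\gamma^2)$ on the localization region, which is why we correct it.

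**Curvature.** Negative curvature can make the fundamental gap of convex domains arbitrarily small [BCN+20, KN22]. In our example the domain is a simplex and the effect comes from the dimension. Curvature potentials are familiar from constrained quantum mechanics [dC81].

**Geometry of polytopes.** The volumetric barrier is due to Vaidya [Vai96]. Lee and Vempala [LV17, LV18] computed the curvature of the logarithmic metric and used $\ell_4$-norms of slack velocities in their analysis of sampling algorithms.

## 2 Preliminaries

The letter $C$ denotes universal constants that may change between lines. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix. Scalar functions and powers act on vectors coordinatewise. We fix a smooth even cutoff $\zeta$, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

### 2.1 Riemannian geometry of the logarithmic barrier

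Let $s=Bx+\text{const}$ be the vector of slacks, each multiplied by a positive constant of our choice. The map $u=\log s$ embeds $M$ isometrically in $\mathbb R^m$, and we identify $M$ with its image. We use $D$ for derivatives in $\mathbb R^m$, a subscript $\xi$ for the derivative in direction $\xi$, and $\nabla$ for Riemannian derivatives on $M$.

For any $u\in\mathbb R^m$, let $P(u)$ be the orthogonal projection onto the column space of $\operatorname{diag}(e^{-u})B$. On $M$ this is the tangent space. Put
$$Q=I-P,\qquad \sigma=(P_{ii})_i,\qquad \Lambda=(P_{ij}Q_{ij})_{ij},\qquad V=\tfrac12\log\det\big(B^T\operatorname{diag}(e^{-2u})B\big).$$
The leverage scores satisfy $0\le\sigma_i\le1$ and $\sum_i\sigma_i=n$, so $|\sigma|\le\sqrt n$.

**Lemma 2.1.**

1. *For unit $\xi$, the matrices $P_\xi$ and $P_{\xi\xi}$ have Frobenius norm at most $C$ and trace norm at most $C\sqrt n$.*
2. *$DV=-\sigma$, $D^2V=2\Lambda$, and $0\preceq\Lambda\preceq I$.*
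3. *For $F\in C^\infty(\mathbb R^m)$ and $X$ tangent to $M$, we have $\nabla F=P\,DF$ and*
$$\nabla^2F[X,X]=D^2F[X,X]-DF^TQX^2,\qquad LF=\operatorname{Tr}(PD^2F)-\sigma^TQ\,DF .$$
*Moreover, $\operatorname{Ric}(X,X)\ge-2\sqrt n\,|X|^2$.*

*Proof.* Let $\Xi=\operatorname{diag}(\xi)$. Differentiating the projection gives $P_\xi=-Q\Xi P-P\Xi Q$. Thus $P_\xi$ and $P_{\xi\xi}$ are sums of boundedly many products of $P,Q,\Xi$, each containing a $P$ and a $\Xi$. Such a product has Frobenius norm at most $1$ and rank at most $n$. This proves the first item.

The second follows from $V_\xi=-\operatorname{Tr}(\Xi P)$ and $V_{\xi\xi}=2\|Q\Xi P\|_F^2=2\xi^T\Lambda\xi$.

Along a straight line in $x$ we have $\ddot u=-\dot u^2$. Hence the second fundamental form is $X\mapsto-QX^2$, with trace $-Q\sigma$. This gives the two formulas. Finally, the Gauss equation gives $\operatorname{Ric}(X,X)=\sigma^TQX^2-X^T\Lambda X$. ∎

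### 2.2 Schrödinger operators

The manifold $M$ is complete. The operator $\mathcal H$ is essentially self-adjoint on $C_c^\infty(M)$, with discrete spectrum and smooth eigenfunctions [GANW25, Sections 4.1–4.2]. Its lowest eigenvalue $\lambda_0$ is simple, and we take the ground state positive and normalized. Since $c^Tx$ is bounded, $\psi_\eta$ depends smoothly on $\eta$. Integrals are over $M$ with respect to Riemannian volume unless another measure is shown.

For $S\in C^\infty(M)$ define the *local energy*
$$U_S=e^S\mathcal He^{-S}=\gamma^2f_\eta-\tfrac12|\nabla S|^2+\tfrac12LS .$$
For compactly supported Lipschitz $J$, integration by parts gives
$$\langle Je^{-S},\mathcal HJe^{-S}\rangle=\int\big(U_SJ^2+\tfrac12|\nabla J|^2\big)e^{-2S}. \tag{2.1}$$
In particular, if $U_S\ge W$ for a function $W$ that is bounded below, then $\mathcal H\succeq W$ as quadratic forms.

Similarly, for a real eigenfunction $\psi$ with eigenvalue $\lambda$ and a bounded Lipschitz $J$,
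$$\langle J\psi,(\mathcal H-\lambda)J\psi\rangle=\tfrac12\int|\nabla J|^2\psi^2. \tag{2.2}$$
When $\psi$ is the ground state, this implies
$$\operatorname{gap}(\mathcal H)\operatorname{Var}_{\psi^2}(F)\le\tfrac12\int|\nabla F|^2\psi^2, \tag{2.3}$$
which extends to all Lipschitz $F$ by truncation.

### 2.3 The one-dimensional model

Let $\phi(y)=e^y-1-y$. Let $e^{-G}$ be the normalized ground state of $-\frac12\partial_y^2+\gamma^2\phi$ on $\mathbb R$, with energy $e_\gamma$. Then
$$\gamma^2\phi-\tfrac12G'^2+\tfrac12G''=e_\gamma. \tag{2.4}$$
The following lemma is proved in Appendix A.

**Lemma 2.2.** *Let $\gamma\ge1$. Then $0\le G''(y)\le3\gamma+2\gamma e^{y/2}$. If $y$ has density $e^{-2G}$, then*
$$\mathbb E\,e^y=1,\qquad \mathbb E\,e^{2y}\le C,\qquad \mathbb E\big[e^y(G'-\tfrac12)\big]=0,\qquad \mathbb E\big[e^{2y}(G'-\tfrac12)^2\big]\le C\gamma .$$

## 3 Semiclassical analysis: the simplex

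In this section $M=\{x\in\mathbb R^n:x>0,\ \sum_ix_i<1\}$ and $c=(1,\dots,1)$.

**Theorem 3.1** (Closing of the gap). *There are universal constants $c_0,C_0>0$ such that the following hold whenever $1\le\gamma\le c_0\sqrt n$.*

1. *Some $\eta\in[n/2,C_0n]$ satisfies $\operatorname{gap}(\mathcal H(\eta))\le e^{-c_0\sqrt n}$.*
2. *Let $\eta_0,\dots,\eta_T\ge0$ satisfy $\eta_0\le n/2$, $\eta_T\ge C_0n$, and $\langle\psi_{\eta_\ell},\psi_{\eta_{\ell+1}}\rangle\ge e^{-c_0\sqrt n}$ for all $\ell<T$. Then $\operatorname{gap}(\mathcal H(\eta_\ell))\le e^{-c_0\sqrt n}$ for some $\ell$.*

### 3.1 Proof strategy

We find a slab parallel to the facet $\sum_i x_i=1$ in which the local energy exceeds $\lambda_0$ by $\Omega(n)$, simultaneously for all $\eta$. The ground state avoids this slab, yet it lies on opposite sides of it for small and large $\eta$.

The constant $c_0$ is chosen last. Since $n\ge c_0^{-2}$, we may assume that $n$ is large and $\gamma/\sqrt n$ is small.

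Set $s_i=nx_i$ for $1\le i\le n$ and $t=s_0=n-\sum_{i\ge1}s_i$. Put $\theta=1-\eta/n$. After adding an $\eta$-dependent constant to $\mathcal H$, we have
$$\mathcal H=-\tfrac12L+\gamma^2\Big(\sum_{i\ge1}\phi(u_i)+\theta t-\log\frac t{\sqrt n}\Big)-ne_\gamma .$$
In this section $\lambda_0$ and $U_S$ refer to this normalization.

The unit normal of $M$ is $\nu=s/|s|$, so $Q=\nu\nu^T$. The mean curvature is
$$h=\sigma^T\nu=\frac n{|s|}-\sum_{i\ge0}\nu_i^3,\qquad 0\le h\le\min\{\sqrt n,\ n/t\}.$$
In the coordinates $u_1,\dots,u_n$ the volume element is $(|s|/t)\,du_1\cdots du_n$. Note also that $|\nabla\log t|\le1$.

### 3.2 Lower bound on the local energy

For $0\le t_0\le n/2$, put
$$a=1-t_0/n,\qquad y_i=u_i-\log a,\qquad S=\sum_{i\ge1}G(y_i),\qquad z=\nu^TDS .$$
Since $\sum_{i\ge1}s_i=n-t$,
$$d:=\sum_{i\ge1}\big(\phi(u_i)-\phi(y_i)\big)=(t-t_0)(a^{-1}-1)-n\log a-t_0 .$$
Lemma 2.1 gives $|\nabla S|^2=|DS|^2-z^2$ and $LS=\sum_{i\ge1}(1-\nu_i^2)G''(y_i)-hz$. With (2.4), we obtain the exact identity
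$$U_S=\gamma^2\Big(\theta t-\log\frac t{\sqrt n}+d\Big)+\frac12\Big(z-\frac h2\Big)^2-\frac{h^2}8-\frac12\sum_{i\ge1}\nu_i^2G''(y_i). \tag{3.1}$$

**Lemma 3.2.** *We have $\mathcal H\succeq W(t)$, where*
$$W(t)=\gamma^2(\theta-n^{-1/2})\,t-\tfrac18\min\{n,\ n^2/t^2\}-3\gamma\sqrt n .$$

*Proof.* Take $t_0=0$ in (3.1), so that $d=0$. Since $s_i\le n$, Lemma 2.2 gives $G''(u_i)\le5\gamma\sqrt n$. Now use $\log(t/\sqrt n)\le t/\sqrt n$ and the bound on $h$. ∎

### 3.3 Upper bounds on $\lambda_0$

**Lemma 3.3.** *There is a universal $K\ge2$ with the following property. For each $t_0\in[K\sqrt n,n/2]$ there is $\bar t\in[t_0/2,3t_0/2]$, independent of $\theta$, such that*
$$\lambda_0\le\gamma^2\theta\bar t+\frac{2\gamma^2t_0^2}n-\frac1{48}\Big(\frac n{2t_0}-1\Big)^2+C\gamma .$$

*Proof.* Let $J=\zeta(2(t-t_0)/t_0)$. Then $|\nabla J|\le C$. Let $\mathbb E$ refer to independent $y_1,\dots,y_n$ with density $e^{-2G}$. Averages in the state $Je^{-S}$ are given by
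$$\langle F\rangle=Z^{-1}\,\mathbb E\big[FJ^2|s|/t\big],\qquad Z=\mathbb E\big[J^2|s|/t\big].$$

Write $s'=(s_1,\dots,s_n)$. Lemma 2.2 gives $\mathbb Et=t_0$ and $\operatorname{Var}t\le\mathbb E|s'|^2\le Cn$. For large $K$, we therefore have $\mathbb E|s'|\le t_0$, and the event
$$|t-t_0|\le t_0/4,\qquad |s'|\le t_0$$
has probability at least $1/2$. On this event $J=1$ and $|s|\le2t_0$. On the support of $J$ we have $1\le|s|/t\le1+2|s'|/t_0$. Consequently,
$$\tfrac12\le Z\le3,\qquad \langle h^2\rangle\ge\frac16\Big(\frac n{2t_0}-1\Big)^2,\qquad \mathbb E\big[|\nabla J|^2|s|/t\big]\le C .$$

Next, let $Y=\sum_{i\ge1}s_i(G'(y_i)-\frac12)$. Its summands are independent and centered, so $\mathbb EY^2\le Cn\gamma$. Moreover,
$$z-\frac h2=\frac Y{|s|}-\frac t{2|s|}+\frac12\sum_{i\ge0}\nu_i^3 .$$
The last two terms are bounded, and $|s|\ge t\ge t_0/2$ on the support of $J$. Hence $\langle(z-h/2)^2\rangle\le C+Cn\gamma/t_0^2\le C\gamma$.

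On the support of $J$ we also have $t\ge\sqrt n$ and $d\le2t_0^2/n$. Insert these estimates and $G''\ge0$ into (3.1) and (2.1). The variational principle gives the claim with $\bar t=\langle t\rangle$.

Although $J$ is not compactly supported, this use of (2.1) is valid. Multiply $J$ by compactly supported cutoffs that tend to $1$ and whose gradients tend uniformly to $0$. The upper bound on $U_S$ that we used is integrable, so dominated convergence applies. ∎

### 3.4 An upper bound on the spectral gap

Set
$$c_1=\frac1{1000K^2},\qquad c_2=\sqrt{\frac{c_1}{2048}},\qquad C_0=1+\frac1{c_2},\qquad \tau=\frac{c_2n}\gamma .$$
Apply Lemma 3.3 with $t_0=K\sqrt n$ and with $t_0=8\tau$. For small $c_0$, this gives $0<t_-\le\tau/2$ and $t_+\ge4\tau$ such that, for all $\theta$,
$$\lambda_0\le\gamma^2\theta t_--c_1n,\qquad \lambda_0\le\gamma^2\theta t_++c_1n/8. \tag{3.2}$$

**Lemma 3.4** (Forbidden regions). *We have $W(t)-\lambda_0\ge c_1n/10$ in each of the following cases:*

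1. *$\tau\le t\le3\tau$ and $\eta$ is arbitrary;*
2. *$t\ge\tau$ and $\eta\le n/2$;*
3. *$t\le3\tau$ and $\eta\ge C_0n$.*

*Proof.* In the first case, $t$ is a convex combination of $t_-$ and $t_+$ with weight at least $1/4$ on $t_-$. Taking the same combination of the bounds (3.2) gives $\lambda_0\le\gamma^2\theta t-c_1n/8$. On the other hand, $W(t)\ge\gamma^2\theta t-C\gamma\sqrt n$.

In the second case $\theta\ge1/2$, so $(\theta-n^{-1/2})t\ge\theta\tau/2\ge\theta t_-$. Thus $W(t)-\lambda_0\ge c_1n-C\gamma\sqrt n$.

In the third case $\theta\le-1/c_2$. Then $W(t)\ge3\gamma^2\theta\tau-n/4$ and $\lambda_0\le4\gamma^2\theta\tau+n/4$, while $\gamma^2|\theta|\tau\ge n$.

In each case the claim follows for small $c_0$. ∎

*Proof of Theorem 3.1.* We first use an exponential weight, as in [Agm82]. Let $k=\sqrt{c_1n/10}$, and let $I$ be the interval of values of $t$ in one of the cases of Lemma 3.4. Put
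$$J=\sinh\Big(k\min\big\{\tfrac16,\ \operatorname{dist}(\log t,\ \mathbb R\setminus\log I)\big\}\Big).$$
This function vanishes for $t\notin I$ and satisfies $|\nabla J|^2\le k^2(1+J^2)$. Lemmas 3.2 and 3.4, together with (2.2), give
$$k^2\int J^2\psi_\eta^2\le\frac{k^2}2\int(1+J^2)\psi_\eta^2 .$$
Hence $\int J^2\psi_\eta^2\le1$. In the three respective cases, the sets
$$\{\tfrac32\tau\le t\le\tfrac52\tau\},\qquad\{t\ge\tfrac32\tau\},\qquad\{t\le\tfrac52\tau\}$$
therefore have mass at most $\delta:=\sinh^{-2}(k/6)$.

Let $F$ equal $0$ for $t\le\frac32\tau$, equal $1$ for $t\ge\frac52\tau$, and be linear in $t$ in between. Then $|\nabla F|\le5/2$. The function $p(\eta)=\int F\psi_\eta^2$ is continuous. It is at most $\delta$ for $\eta\le n/2$ and at least $1-\delta$ for $\eta\ge C_0n$. Since $\operatorname{Var}F\ge p(1-p)-\delta$, inequality (2.3) gives
$$\operatorname{gap}(\mathcal H(\eta))\,\big(p(\eta)(1-p(\eta))-\delta\big)\le4\delta. \tag{3.3}$$
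For the first assertion, choose $\eta$ with $p(\eta)=1/2$.

For the second, choose $\ell$ with $p(\eta_\ell)<1/2\le p(\eta_{\ell+1})$, and write $w=e^{-c_0\sqrt n}$. Splitting $1=F+(1-F)$ and applying Cauchy–Schwarz gives
$$w\le\langle\psi_{\eta_\ell},\psi_{\eta_{\ell+1}}\rangle\le\sqrt{p(\eta_\ell)}+\sqrt{1-p(\eta_{\ell+1})}.$$
So $p(1-p)\ge w^2/8$ at one of these two parameters.

In both cases, for small $c_0$, (3.3) bounds the gap by $64\delta/w^2\le e^{-c_0\sqrt n}$. ∎

## 4 Semiclassical analysis: general polytopes

**Theorem 4.1** (Opening of the gap). *There are universal constants $r_0,C>0$ with the following property. Let $0<r\le r_0$ and $\gamma\ge r^{-5}\sqrt n$. For the logarithmic barrier of any nonempty bounded polytope in $\mathbb R^n$, any $c$ and any $\eta\ge0$,*
$$\operatorname{gap}(\mathcal H(\eta))\ge(1-Cr)\gamma\ge\gamma/2 .$$

We assume these bounds on $r$ and $\gamma$ throughout the section. The constants $C$ do not depend on $r$, and $r_0$ is taken small enough for each step.

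### 4.1 Proof strategy

Scale the slacks so that $s(x_\eta)=\mathbf 1$. Optimality of $x_\eta$ gives
$$\eta\,c^T(x-x_\eta)=\sum_i(s_i-1). \tag{4.1}$$
After subtracting a constant, $f_\eta=\sum_i\phi(u_i)$. On $M$, the vector $\mathbf 1-e^{-u}=\operatorname{diag}(e^{-u})B(x-x_\eta)$ is tangent.

Put
$$N=\sum_iu_i^4,\qquad\Omega=\{u\in\mathbb R^m:N\le r^4\},\qquad J_1=\zeta(N/r^4),\qquad J=\zeta(2N/r^4).$$
The set $M\cap\Omega$ is compact and contains the supports of both cutoffs in $M$. Since $|DN|\le4N^{3/4}$,
$$|\nabla J_1|\le C/r,\qquad|\nabla J|\le(C/r)J_1,\qquad\text{where }1/r\le r\sqrt\gamma. \tag{4.2}$$

We will construct a strongly convex $S$ whose local energy is constant on $M\cap\Omega$ up to an error of $1$. We then apply Bochner's formula to an eigenfunction divided by $e^{-S}$.

### 4.2 Construction of the localization

Define the scalar functions
$$\omega(y)=\zeta(y)\Big(y+\frac{y^2}6\Big),\qquad\rho=\phi-\frac{\omega^2}2,\qquad\alpha=\omega'-\frac\omega3-1,\qquad\beta=\omega-(1-e^{-y}).$$
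Near zero, $\rho=O(y^4)$ and $\alpha,\beta=O(y^2)$. For $|y|\le1$, Taylor expansion gives $\rho\ge y^4(\frac1{30}-\frac1{72})$. For $|y|\ge1$ we have $\rho=\phi$ and $\alpha=-1$. Hence, on all of $\mathbb R$,
$$\rho\ge\tfrac1{60}\min\{y^4,1\},\qquad\alpha^2\le C\rho .$$
Write $\mathcal R=\sum_i\rho(u_i)$, so that $\mathcal R\ge\frac1{60}\min\{N,1\}$. Our ansatz is
$$S_0=\gamma\sum_i\int_0^{u_i}\omega(y)\,dy-\frac V6 .$$

**Lemma 4.2** (Confinement). *Let $\Gamma=\frac1{72}|\sigma|^2+\frac16\operatorname{Tr}(P\Lambda)+\frac18|Q\sigma|^2$, which lies in $[0,n]$. On $M$,*
$$U_{S_0}=\frac{\gamma n}2+\gamma^2F_0,\qquad F_0=\mathcal R+\frac{\sigma^T\alpha}{2\gamma}+\frac12\Big|Q\Big(\beta-\frac\sigma{3\gamma}\Big)\Big|^2-\frac\Gamma{\gamma^2}. \tag{4.3}$$
*Consequently, $\mathcal H\succeq\frac{\gamma n}2-Cn+\frac{\gamma^2}2\mathcal R$.*

*Proof.* By Lemma 2.1,
$$U_{S_0}=\gamma^2\sum_i\phi(u_i)-\tfrac12|DS_0|^2+\tfrac12\operatorname{Tr}(PD^2S_0)+\tfrac12\big|Q(DS_0-\tfrac12\sigma)\big|^2-\tfrac18|Q\sigma|^2 .$$
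Substitute $DS_0=\gamma\omega+\sigma/6$ and $D^2S_0=\gamma\operatorname{diag}(\omega')-\Lambda/3$. Using $\sum_i\sigma_i=n$ and $Q\omega=Q\beta$ gives (4.3). The operator inequality follows from
$$\tfrac\gamma2|\sigma^T\alpha|\le C\gamma\sqrt{n\mathcal R}\le\tfrac{\gamma^2}2\mathcal R+Cn .\qquad∎$$

### 4.3 Correcting the ansatz

**Lemma 4.3.** *There are $v\in C^\infty(\mathbb R^m)$ and $E\in\mathbb R$ with $|Dv|\le Cr^3$ and $\|D^2v\|\le Cr^2$, such that $S=S_0+\gamma v$ satisfies $|U_S-E|\le1$ on $M\cap\Omega$.*

*Proof.* Put $b_0=\omega-Q\beta+\gamma^{-1}(\frac16P+\frac12Q)\sigma$. For any $v$, Lemma 2.1 gives, on $M$,
$$\gamma^{-2}\Big(U_S-\frac{\gamma n}2\Big)=F_0-b_0^TDv-\tfrac12Dv^TPDv+\frac1{2\gamma}\operatorname{Tr}(PD^2v). \tag{4.4}$$
We regard $F_0$ and $b_0$ as functions on $\mathbb R^m$, defined by the formulas above.

*Step 1: the coefficients.* Say that a map on $\{N\le2r^4\}$ has *order $k$* if, for $j=0,1,2$, its $j$-th derivative in any unit direction has norm at most $Cr^{k-j}$. Orders add under products.

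A fixed smooth scalar function that is $O(y^2)$, applied coordinatewise, has order $2$. Indeed, $|u^2|=N^{1/2}$ and $\max_i|u_i|\le N^{1/4}$. This covers $\alpha$, $\beta$ and $\omega-u$. Similarly, $N$ and $\mathcal R$ have order $4$.

By Lemma 2.1, $P$ and $Q$ have order $0$, and $\sigma/\gamma$ has order $2$. Since $\operatorname{Tr}(P\Lambda)=\sum_{ij}P_{ij}^2Q_{ij}$, the same lemma bounds $\Gamma$ and its first two derivatives by $Cn$. Thus $F_0$ has order $4$ and $b_0-u$ has order $2$.

The cutoff $\chi=\zeta(N/(2r^4))$ has order $0$ and equals $1$ on $\Omega$. Hence $F=\chi F_0$ and $b_1=\chi\cdot(b_0-u)$ satisfy, on all of $\mathbb R^m$ and for unit $\xi$,
$$|F|\le1,\quad|F_\xi|\le Cr^3,\quad|F_{\xi\xi}|\le Cr^2,\quad|(b_1)_\xi|\le Cr,\quad|(b_1)_{\xi\xi}|\le C .$$

*Step 2: an equation on a torus.* Set $\delta=1/(2m\gamma^2)$. Choose $R\ge1/(\delta r^3)$ so large that $\{N\le2r^4\}\subset\{|u|\le R/4\}$. Put
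$$\pi(u)=\zeta(|u|/R)\,u,\qquad b=\pi+b_1,\qquad\kappa=\delta+C_1\big(1-\zeta(2|u|/R)\big).$$
The first two derivatives of $\pi$ are bounded by $C$. For $|u|\le R/2$ we have $Db=I+O(r)$, and elsewhere $\kappa\ge C_1$. A large universal $C_1$ therefore ensures
$$\kappa+j\,\xi^Tb_\xi\ge\tfrac12\qquad(j=1,2,\ |\xi|=1). \tag{4.5}$$

For the rest of this proof, replace $P$ by $P\circ\pi$. This leaves $P$ unchanged on $\Omega$. It is still a projection and still satisfies Lemma 2.1(1). All coefficients are now constant for $|u|\ge R$, so they define smooth functions on the torus obtained from $[-2R,2R]^m$. On this torus consider, for $\theta\in[0,1]$,
$$\kappa v+b^TDv+\tfrac12Dv^TPDv-\frac1{2\gamma}\operatorname{Tr}(PD^2v)-\delta\Delta v=\theta F. \tag{4.6}$$

*Step 3: a priori bounds.* Let $v$ be a smooth solution, and write $A_1=\max|Dv|$ and $A_2=\max\|D^2v\|$. We claim that
$$A_1,A_2\le r\quad\Longrightarrow\quad A_1\le Cr^3,\quad A_2\le Cr^2. \tag{4.7}$$
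The maximum principle gives $|v|\le1/\delta$. So $|\kappa_\xi v|$ and $|\kappa_{\xi\xi}v|$ are at most $C/(\delta R)\le Cr^3$.

Choose a point and a unit vector $\xi$ with $v_\xi=A_1$. There $Dv=A_1\xi$, $Dv_\xi=0$ and $D^2v_\xi\preceq0$. Differentiate (4.6) in direction $\xi$. By (4.5) and Lemma 2.1,
$$\tfrac12A_1\le C\Big(r^3+A_1^2+\frac{\sqrt n}\gamma A_2\Big).$$
This proves $A_1\le Cr^3$.

Next choose a point, a unit vector $\xi$ and a sign $\epsilon$ with $\epsilon v_{\xi\xi}=A_2$. There $Dv_\xi=\epsilon A_2\xi$, $Dv_{\xi\xi}=0$ and $\epsilon\Delta v_{\xi\xi}\le0$. The function
$$(u,\xi')\longmapsto\epsilon D^2v(u)[\xi',\xi']-A_2|\xi'|^2,\qquad\xi'\in\mathbb R^m,$$
attains its maximum $0$ at the chosen pair. Its second derivative in any direction $(p,q)$ is nonpositive, which gives
$$\epsilon\big(D^2v_{\xi\xi}[p,p]+4D^2v_\xi[p,q]\big)\le4A_2|q|^2 .$$
Let $p$ and $q$ be the $j$-th columns of $P$ and $P_\xi$, and sum over $j$. Since $P^2=P$ and $PP_\xi+P_\xi P=P_\xi$, we obtain
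$$\epsilon\big(\operatorname{Tr}(PD^2v_{\xi\xi})+2\operatorname{Tr}(P_\xi D^2v_\xi)\big)\le4A_2\|P_\xi\|_F^2\le CA_2 .$$
Now differentiate (4.6) twice in direction $\xi$ and multiply by $\epsilon$. The preceding facts control every term containing a third or fourth derivative of $v$. Estimating the other terms directly yields
$$(\kappa+2\xi^Tb_\xi)A_2\le C\Big(r^2+A_1+(A_1+A_2)^2+\frac{\sqrt n}\gamma A_2\Big)\le Cr^2 .$$
With (4.5), this proves (4.7).

*Step 4: existence.* Consider the set of $\theta\in[0,1]$ for which (4.6) has a smooth solution with $A_1,A_2\le r/2$. It contains $0$. It is closed by the Schauder estimates [GT01, Chapter 6], since $\delta>0$ is fixed.

The linearized operator is uniformly elliptic and has zeroth-order coefficient $\kappa>0$. It is therefore an isomorphism $C^{2,1/2}\to C^{0,1/2}$. The implicit function theorem gives solutions for nearby $\theta$ with $A_1,A_2\le r$. They are smooth by elliptic regularity, and (4.7) improves their bounds to $r/2$. So the set is also open, and it contains $1$.

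Extend the solution for $\theta=1$ periodically to $\mathbb R^m$. On $M\cap\Omega$, (4.4) becomes
$$U_S=\frac{\gamma n}2+\gamma^2\delta\,(v-\Delta v).$$
There $|v-v(0)|\le m$ and $|\Delta v|\le m$. The lemma follows with $E=\gamma n/2+\gamma^2\delta v(0)$. ∎

From now on $S$ is the function of Lemma 4.3. On $M\cap\Omega$ we have $D^2S\succeq(1-Cr)\gamma I$ and
$$|Q\,DS|\le\gamma|\beta|+\sqrt n+\gamma|Dv|\le Cr^2\gamma .$$
Lemma 2.1(3) therefore gives
$$\nabla^2S+\tfrac12\operatorname{Ric}\succeq(1-Cr)\gamma\qquad\text{on }M\cap\Omega. \tag{4.8}$$

### 4.4 Upper bounds on $\lambda_0$

Put $d\mu=e^{-2S}d\mathrm{vol}$ and $\mathcal L=\frac12L-\nabla S\cdot\nabla$. If one of $F_1,F_2$ has compact support, then
$$\int F_1\,\mathcal LF_2\,d\mu=-\tfrac12\int\nabla F_1\cdot\nabla F_2\,d\mu .$$

**Lemma 4.4.** *We have $\lambda_0\le E+C/r^2$ and $\lambda_0\le\gamma n/2+Cn+C/r^2$.*

*Proof.* Let $q=\sqrt n/\gamma+\max|Dv|\le Cr^3$. On $M\cap\Omega$,
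$$|\gamma^{-1}P\,DS-u|\le C(N^{1/2}+q),\qquad\tfrac12LN=6\sigma^Tu^2-2\sigma^TQu^3\le C\sqrt{nN}.$$
Using $N\le r^4$ and Young's inequality,
$$\mathcal LN\le C\gamma qN^{1/2}-4\gamma N+C\gamma N^{3/4}(N^{1/2}+q)\le-\gamma N+C\gamma q^2 .$$
Each cutoff $I\in\{J,J_1\}$ is a nonincreasing function of $N$, so $\int I^2\mathcal LN\,d\mu\ge0$. Hence
$$\int NI^2d\mu\le Cq^2\int I^2d\mu. \tag{4.9}$$
Since $Cq^2\le r^4/8$, Markov's inequality for $I=J_1$ gives $\int J^2d\mu\ge\frac12\int J_1^2d\mu$. By (4.2), the gradient term in (2.1) thus contributes at most $C/r^2$ to the Rayleigh quotient of $Je^{-S}$. This proves the first bound.

For the second, repeat the argument with $S_0$ in place of $S$ and $q=\sqrt n/\gamma$. By (4.3), $U_{S_0}\le\gamma n/2+C(\gamma^2N+n)$ on $M\cap\Omega$. By (4.9), the mean of $\gamma^2N$ is at most $Cn$. ∎

Combining Lemmas 4.2 and 4.4, every normalized real eigenfunction $\psi$ with eigenvalue at most $\lambda_0+\gamma$ satisfies
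$$\int\mathcal R\,\psi^2\le C(n+\gamma)/\gamma^2\le Cr^5. \tag{4.10}$$
In particular, it has mass at most $Cr$ on $\{N>r^4/4\}$. So $\int J^2\psi^2\ge1/2$.

### 4.5 A lower bound on the spectral gap

**Lemma 4.5** (Dichotomy). *Every eigenvalue $\lambda\le\lambda_0+\gamma$ satisfies $|\lambda-E|\le Cr\gamma$ or $\lambda-E\ge(1-Cr)\gamma$.*

*Proof.* Let $\psi$ be a normalized real eigenfunction for $\lambda$. Put $\Psi=e^S\psi$ and $\ell=\lambda-E$. Then $-\mathcal L\Psi=(\lambda-U_S)\Psi$, and $\ell\le2\gamma$ by Lemma 4.4. In this proof, norms of functions are taken in $L^2(\mu)$. Thus $\|\Psi\|=1$ and $p:=\|J\Psi\|^2\in[\frac12,1]$.

For $I\in\{J,J_1\}$, test the equation against $I^2\Psi$. Lemma 4.3 and (4.2) give
$$\Big|\,\|I\nabla\Psi\|^2-2\ell\|I\Psi\|^2\Big|\le2+Cr\sqrt\gamma\,\|I\nabla\Psi\| .$$
It follows that $\|I\nabla\Psi\|^2\le C\gamma$ for both cutoffs, and then that
$$\|J\nabla\Psi\|^2=2\ell p+O(r\gamma). \tag{4.11}$$
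In particular, $\ell\ge-Cr\gamma$.

Bochner's formula reads
$$\mathcal L|\nabla\Psi|^2=\|\nabla^2\Psi\|_F^2+2\nabla\Psi\cdot\nabla\mathcal L\Psi+(\operatorname{Ric}+2\nabla^2S)[\nabla\Psi,\nabla\Psi].$$
We integrate it against $J^2d\mu$. Integration by parts gives
$$\int J^2\mathcal L|\nabla\Psi|^2d\mu=-2\int J\,\nabla^2\Psi[\nabla J,\nabla\Psi]\,d\mu\le\int\big(J^2\|\nabla^2\Psi\|_F^2+|\nabla J|^2|\nabla\Psi|^2\big)d\mu$$
and
$$\int J^2\nabla\Psi\cdot\nabla\mathcal L\Psi\,d\mu=-2\|J\mathcal L\Psi\|^2-2\int J(\mathcal L\Psi)\nabla J\cdot\nabla\Psi\,d\mu .$$
Together with (4.8), these yield
$$2(1-Cr)\gamma\,\|J\nabla\Psi\|^2\le\Big(2\|J\mathcal L\Psi\|+\big\||\nabla J|\,|\nabla\Psi|\big\|\Big)^2\le\big(2(|\ell|+1)\sqrt p+Cr\gamma\big)^2 .$$
The last step uses (4.2) and $\|J_1\nabla\Psi\|^2\le C\gamma$.

Substituting (4.11) and dividing by $4p$ gives $\ell(\gamma-\ell)\le Cr\gamma^2$. Since $\ell\ge-Cr\gamma$, the lemma follows. ∎

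*Proof of Theorem 4.1.* Lemmas 4.4 and 4.5 give $|\lambda_0-E|\le Cr\gamma$. If the gap is at most $\gamma$, apply Lemma 4.5 to $\lambda_1$ as well. We conclude that
$$\operatorname{gap}(\mathcal H)/\gamma\notin(Cr,\ 1-Cr)\qquad\text{for every }\gamma\ge r^{-5}\sqrt n .$$

Fix the polytope, $c$ and $\eta$. This ratio is continuous in $\gamma$ by the min–max principle. Indeed, $f_\eta\ge0$ implies $\mathcal H_\gamma\preceq\mathcal H_{\gamma'}\preceq(\gamma'/\gamma)^2\mathcal H_\gamma$ for $\gamma'\ge\gamma$. By (1.1), the ratio is at least $1/2$ for all sufficiently large $\gamma$. Since $Cr<1/2$, it is at least $1-Cr$ on the whole half-line. ∎

## 5 The quantum path-following method

We now prove Theorem 1.3. The algorithm in [GANW25, Section 5] is written with $-L$ in place of $-\frac12L$, which only rescales $\gamma$ and $\mathcal H$ by constants. Let $\mathrm{val}=\min_{\overline M}c^Tx$.

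### 5.1 Ground state overlaps

**Theorem 5.1.** *For the logarithmic barrier of any nonempty bounded polytope, any $\eta>0$ and $\gamma\ge r_0^{-5}\sqrt n$,*
$$\|\eta\,\partial_\eta\psi_\eta\|_{L^2}\le C\sqrt{\gamma m},\qquad\int c^Tx\;\psi_\eta^2\le\mathrm{val}+Cm/\eta .$$
*In particular, for $\gamma=r_0^{-5}\sqrt n$ and $0<\varepsilon\le1$, there is a geometric schedule from $1$ to $m/\varepsilon$ with $T=O(n^{1/4}\sqrt m\log(m/\varepsilon))$. All its gaps are at least $\gamma/2$, and measuring its last state gives expected objective error $O(\varepsilon)$.*

*Proof.* Normalize the slacks at $x_\eta$, and write $\langle\cdot\rangle$ for the mean under $\psi_\eta^2$. We have $e^y\le3+C\rho(y)$ for all $y$. So (4.10) gives
$$\Big\langle\sum_is_i\Big\rangle\le Cm,\qquad\langle|s|\rangle\le C\sqrt m .$$
The objective bound follows from (4.1) and the standard estimate $c^Tx_\eta\le\mathrm{val}+m/\eta$ [Ren01].

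Theorem 4.1 and (2.3) give $\operatorname{Var}F\le\langle|\nabla F|^2\rangle/\gamma$. Apply this first to $F=|s|$, for which $|\nabla F|\le F$. Since $\gamma\ge2$, we get $\langle|s|^2\rangle\le2\langle|s|\rangle^2\le Cm$. Apply it next to $F=\sum_is_i$, for which $|\nabla F|\le|s|$. By (4.1), we get $\operatorname{Var}(\eta c^Tx)\le Cm/\gamma$.

Finally, first-order perturbation theory gives
$$\partial_\eta\psi_\eta=-\gamma^2(\mathcal H-\lambda_0)^{-1}\big(c^Tx-\langle c^Tx\rangle\big)\psi_\eta .$$
The inverse is taken on $\psi_\eta^\perp$, where its norm is at most $2/\gamma$. This proves the derivative bound. Steps of size $1/(C\sqrt{\gamma m})$ in $\log\eta$ therefore have overlap at least $1/2$. ∎

### 5.2 A matching lower bound

**Theorem 5.2.** *Let $n$ be sufficiently large. Let $M$ be the product of the standard $n$-simplex and the cube $(0,1)^n$, described by its $3n+1$ facets, and let $c=(1,\dots,1)$. For any fixed $\gamma\ge1$, every schedule with $\eta_0=1$ and $\eta_T\ge C_0n$ satisfies*
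$$\min_\ell\operatorname{gap}(\mathcal H(\eta_\ell))\le e^{-c_0\sqrt n}\qquad\text{or}\qquad T=\Omega(n^{3/4}\log\eta_T).$$

*Proof.* The operator is a tensor sum over the simplex and the $n$ intervals. Overlaps therefore multiply, and the gap is the smallest gap of a factor. If $\gamma\le c_0\sqrt n$, Theorem 3.1(2) gives the first alternative.

Otherwise $\gamma\ge r_0^{-5}$, because $n$ is large, so Section 4 applies to each interval. On an interval, the optimality condition gives $1/x_\eta\in[\eta+1,\eta+2]$. Since $|y|\le1+C\rho(y)$, (4.10) shows that $\log x$ has mean $-\log(1+\eta)+O(1)$. By Theorem 4.1 and (2.3), its variance is at most $1/\gamma$.

Let $F$ be the sum of the logarithms of the $n$ cube coordinates, and let $\bar F_\ell$ be its mean in the state $\psi_\ell=\psi_{\eta_\ell}$. Its variance is at most $n/\gamma$. The identity
$$(\bar F_{\ell+1}-\bar F_\ell)\langle\psi_\ell,\psi_{\ell+1}\rangle=\langle(F-\bar F_\ell)\psi_\ell,\psi_{\ell+1}\rangle-\langle\psi_\ell,(F-\bar F_{\ell+1})\psi_{\ell+1}\rangle$$
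gives $|\bar F_{\ell+1}-\bar F_\ell|\le4\sqrt{n/\gamma}$. The total change of the mean is at least $n(\log\eta_T-C)$. Hence
$$T\ge\tfrac14\sqrt{\gamma n}\,(\log\eta_T-C).$$
Since $\gamma>c_0\sqrt n$ and $n$ is large, this is the second alternative. ∎

## A Proof of Lemma 2.2

Take a trial state whose square is the Gaussian density with mean $-1/(4\gamma)$ and variance $1/(2\gamma)$. Its energy is $\gamma/2$, so $e_\gamma\le\gamma/2$.

**Upper bound on $G''$.** Put $k=2\gamma(1+e^{y/2})$ and $p=\sqrt{2\gamma^2\phi+k}$. Integrating $(\phi'^2)'=2e^y\phi'$ from $0$ gives $\phi'^2\le2\phi\max\{1,e^y\}$. Therefore
$$|p'|\le\gamma(1+e^{y/2})+k/4\le k .$$
By (2.4) and $e_\gamma\ge0$, it follows that $(G'\pm p)'\ge G'^2-p^2$.

If $g=G'-p$ were positive somewhere, it would satisfy $g'\ge g^2$ from there on and blow up at a finite point to the right. If $g=G'+p$ were negative somewhere, the same inequality would force blow-up to the left. Since $G$ is smooth, $|G'|\le p$. Then (2.4) gives
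$$G''\le k+2e_\gamma\le3\gamma+2\gamma e^{y/2}.$$

**Positivity.** The potential tends to infinity at both ends, so $e^{-G}$ decays faster than any exponential. Since $G'$ and $G''$ grow at most exponentially, all boundary terms below vanish. Differentiating (2.4) gives
$$(e^{-2G}G'')'=-2\gamma^2(e^y-1)e^{-2G}. \tag{A.1}$$
So $e^{-2G}G''$ increases from $0$ on the negative half-line and decreases to $0$ on the positive half-line. This proves $G''\ge0$.

**Moments.** Integrating (A.1) gives $\mathbb Ee^y=1$. Write $m_j=\mathbb Ee^{jy}$. Integrating (A.1) against $e^{2y}$ gives
$$\gamma^2(m_3-m_2)=\mathbb E[e^{2y}G'']\le3\gamma m_2+2\gamma m_{5/2}.$$
By Hölder's inequality and $\gamma\ge1$, we get $m_3\le4m_3^{2/3}+2m_3^{5/6}$. Hence $m_3\le C$, $m_2\le C$ and $\mathbb E[e^{2y}G'']\le C\gamma$.

Finally, integration by parts gives $\mathbb E[FG']=\frac12\mathbb EF'$. Taking $F=e^y$ shows that $\mathbb E[e^y(G'-\frac12)]=0$. Taking $F=e^{2y}G'$ shows that
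$$\mathbb E\big[e^{2y}(G'-\tfrac12)^2\big]=\tfrac12\mathbb E[e^{2y}G'']+\tfrac14m_2\le C\gamma .\qquad∎$$
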